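# The Exact Heisenberg Limit for Learning Many-Mode Spin-Boson Couplings at Fixed Photon Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spin-boson couplings can be learned to error $\epsilon$ in total evolution time $\mathcal O(\epsilon^{-1})$. We determine the constant in this limit when there are many modes. Let $M$ Pauli strings couple linearly to each of $N_b$ modes. Assume that the evolution is noiseless, the other coefficients are known, and each mode holds $\bar n$ photons on average. As $\epsilon\to0$ at fixed $\bar n$, the optimal time over all quantum protocols is $\nu/(\epsilon\sqrt{8\bar n})$, up to a relative error $\mathcal O(\sqrt{M/N_b})$. The number $\nu$ solves a classical experimental design problem, and ranges from $\sqrt M$ for commuting strings to $M$ for anticommuting ones. A distributed sensing scheme with squeezed vacuum, homodyne detection and no interleaved control attains this time. For all $k$-local strings on $N_q\ge(3^k-1)/2$ qubits, $\nu^2=\sum_{j=1}^k9^j\binom{N_q}{j}$. For fixed $k$ and $\bar n\ge1$, the scheme is asymptotically optimal once $N_b\gg N_q$, and is beaten by a factor of order $\sqrt{N_q/N_b}$ when $N_b\ll N_q$.

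*Introduction—.* Trapped ions, cavity arrays and electrons in a lattice are described by discrete degrees of freedom coupled to many oscillators. Most parameters of such a model are couplings, one for each pair of a spin operator and a mode. Building on Heisenberg-limited learning for qubits [1] and bosons [2], Zhang, Lin, Narang and Luo [3] learn these couplings to root-mean-square error (RMSE) $\epsilon$ in total time $\mathcal O(\epsilon^{-1})$. One of their schemes applies distributed quantum sensing (DQS) [4] to copies of the system, at a fixed photon number per copy. For $k$-local couplings on $N_q$ qubits, it is repeated for $3^k\binom{N_q}{k}$ Pauli strings, so it costs order $N_q^k/\epsilon$. This leaves open how much of that cost is necessary, and whether Gaussian sensing is the best use of the photons.

For spins alone, recent algorithms reduce the dependence on the number of terms [5,6]. Chen, Li and Slote [7] prove lower bounds polynomial in that number, and ask for bounds adapted to a given set of terms, including bosonic and fermionic ones. Bounds that match up to logarithms are known for unstructured Hamiltonians at high precision [8] and for multi-frequency signals [9]. Exact minimax constants are known for special commuting or symmetric models [10,11]. Local precision limits are known for functions of parameters in sensor networks [12,13], including displacement networks with a photon constraint [13]. To our knowledge, none of these results gives the cost of learning a matrix of couplings to noncommuting spin operators.

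In this paper, we find that cost, including its constant, in the many-mode regime. The lower bound allows arbitrary control and unlimited quantum memory. It is met by a version of the DQS scheme in which different copies receive different, classically chosen spin states. For $k$-local couplings the cost falls from order $N_q^k/\epsilon$ to order $N_q^{k/2}/\epsilon$. With many modes, no protocol improves even the leading constant.

*Coupling learning at fixed photon number—.* We use the Hamiltonian of Ref. [3],
$$\hat H=\sum_a\xi_a\hat E_a+\sum_n\omega_n\hat b_n^\dagger\hat b_n+\hat V(\lambda),\qquad \hat V(\lambda)=\sum_{a=1}^M\sum_{n=1}^{N_b}\lambda_a^n\hat E_a\hat X_n .\tag{1}$$
Here the $\hat E_a$ are distinct Pauli strings, $\hat X_n=(\hat b_n+\hat b_n^\dagger)/\sqrt2$, $\omega_n>0$ and $|\lambda_a^n|\le1$. In Ref. [3], $\xi$ and $\omega$ are learned first. We take them as known, which only strengthens a lower bound.

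A *protocol* alternates evolutions $e^{-i\hat H\tau_j}$ with arbitrary $\lambda$-independent unitaries on the system and an ancilla, and ends with a measurement. Its total time is $T=\sum_j\tau_j$. Parallel copies are included by swapping them in one after another, and feedback by deferring measurements.

Some energy constraint is needed, because unlimited squeezing makes $T$ arbitrarily small. With $\hat N=\sum_n\hat b_n^\dagger\hat b_n$, we require for every $\lambda$ that
$$\frac1{N_bT}\int_0^T\langle\hat N\rangle_t\,dt\le\bar n.\tag{2}$$
This corresponds to the photon number per node in Ref. [3]. Photons stored in the ancilla are free. Let $T^*(\epsilon)$ be the infimum of $T$ over protocols that obey Eq. (2) and estimate every coupling to RMSE at most $\epsilon$, for every $\lambda$.

For a pure spin state $\phi$, write $v_a(\phi)=\langle\phi|\hat E_a|\phi\rangle$. Define
$$\nu^2=\min_\mu\sum_{a=1}^M\frac1{q_a},\qquad q_a=\mathbb E_{\phi\sim\mu}\,v_a(\phi)^2,\tag{3}$$
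where $\mu$ is a probability distribution over spin states. This is the A-optimality criterion of experimental design [14]. Its dual involves a weighted form of the commutation index [15–17]. At the optimum, set
$$u_a=\frac1{\nu q_a},\qquad \kappa=\mathbb E\Big\|\sum_au_ag_a\hat E_a\Big\|^2,\tag{4}$$
with independent standard Gaussians $g_a$. Always $1\le\kappa\le M$.

**Theorem 1.** *For every family of strings, every $N_b$, every $\bar n>0$ and every $\epsilon<1/\pi$,*
$$T^*(\epsilon)\ge\frac{\nu}{\sqrt{8\bar n}}\Big(\frac1\epsilon-\pi\Big)\Big[1+\Big(2+\frac1{2\sqrt{\bar n}}\Big)\sqrt{\frac{\kappa}{N_b}}\Big]^{-1}.\tag{5}$$

**Theorem 2.** *Fix the family, $N_b$, $\xi$, $\omega$, $\bar n>0$ and $\eta>0$. For all sufficiently small $\epsilon$, there is a DQS scheme that obeys Eq. (2) and achieves RMSE $\epsilon$, such that:*

1. *Its total time is at most $(1+\eta)\,\nu/(\epsilon\sqrt{8\bar n})$.*
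2. *It evolves $\mathcal O(\epsilon^{-2})$ copies once each, with no interleaved control. The spins of different copies are unentangled and the bosons start in a Gaussian state.*
3. *It makes $MN_b$ homodyne measurements, needs only a bound on $\xi$, and tolerates errors $o(\epsilon)$ in $\omega$.*

Taking $\epsilon\to0$ and then $N_b/\kappa\to\infty$ at fixed $\bar n$, the two theorems give
$$T^*(\epsilon)\sim\frac{\nu}{\epsilon\sqrt{8\bar n}}.\tag{6}$$
The next result evaluates $\nu$ for the class considered in Ref. [3], and shows that many modes are needed for Eq. (6).

**Theorem 3.** *Let the family consist of all strings of weight $1,\dots,k$ on $N_q\ge(3^k-1)/2$ qubits.*

1. *We have $\nu^2=\sum_{j=1}^k9^j\binom{N_q}j$ and $\kappa\le5\cdot3^kN_q$. The scheme of Theorem 2 needs only product spin states.*
2. *For $\bar n\ge1$, every $N_b$ and all sufficiently small $\epsilon$,*
$$T^*(\epsilon)=\Theta\Big(\frac{N_q^{(k-1)/2}\sqrt{\min(N_q,N_b)}}{\epsilon\sqrt{\bar n}}\Big),\tag{7}$$
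*with constants that depend only on $k$.*

Complete proofs are in the Supplementary Material. We describe the two main ideas first.

*A lower bound for all protocols—.* The quantum Cramér–Rao bound misses the factor $\nu$. At $\lambda=0$, cancel the known terms and maximally entangle the spins with an ancilla. Every coupling then has Fisher information of order $\bar nT^2$, however large the family is.

We instead follow the Fourier variable $y\in\mathbb R^{M\times N_b}$ conjugate to $\lambda$, as in the bandwidth arguments of Refs. [10,11]. Control operations do not change the distribution of $y$. Evolution transports it with current $\langle\hat E_a\hat X_n\rangle$. An accurate protocol must end with a distribution that can be coupled to a standard Gaussian matrix $\Gamma$ so that every entry has correlation at least $1/(2\epsilon)$.

The weighted correlation $\sum u_ay_a^n\Gamma_a^n$ must therefore reach $N_b\nu/(2\epsilon)$. Its growth rate is governed by the norm of a random coupling,
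$$\mathbb E\max_{|x|=1}\Big\|\sum_au_a(\Gamma x)_a\hat E_a\Big\|\le\sqrt{N_b}+\sqrt\kappa.\tag{8}$$
A fixed spin state already attains about $\sqrt{N_b}$. The second term bounds the gain from adapting the spin state coherently to $y$. All modes share the same spins, so this gain becomes negligible when $N_b\gg\kappa$.

*Attaining the bound by distributed sensing—.* Take $W$ copies, and give copy $w$ a spin state with expectation values $v_{wa}$. The states can be chosen so that
$$\frac1W\sum_wv_{wa}v_{wa'}=q_a\delta_{aa'},\tag{9}$$
with $q$ arbitrarily close to the optimum in Eq. (3). The collective modes
$$\hat B_{a,n}=\sum_w\frac{v_{wa}}{\sqrt{Wq_a}}\,\hat b_{n,w}\tag{10}$$
are then orthonormal. The scheme has three steps:

1. Squeeze the momentum of each $\hat B_{a,n}$, giving it a share of the photons proportional to $1/q_a$. Leave the orthogonal modes in vacuum.
2. Evolve every copy for the short time $\tau=T/W$.
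3. Undo the free rotation $\omega_n\tau$ and measure the momentum of each $\hat B_{a,n}$.

By Eq. (9), the mode $\hat B_{a,n}$ is displaced, to leading order, by the single coupling $\lambda_a^n$. The DQS scheme of Refs. [3,4] squeezes one collective mode for each $n$, with equal weights. Here $M$ collective modes share the same copies, which removes the loop over strings.

*Examples—.* The table lists exact values of $\nu$. The single-qubit and Dicke families are the sets of spin operators used in the numerical experiments of Ref. [3].

| Family | $M$ | Optimal $q_a$ | $\nu$ | Bound on $\kappa$ |
|---|---|---|---|---|
| Commuting strings | $M$ | $1$ | $\sqrt M$ | $\min(M,5N_q)$ |
| Anticommuting strings | $M$ | $1/M$ | $M$ | $M$ |
| Single qubit: $X,Y,Z$ | $3$ | $1/3$ | $3$ | $3$ |
| Dicke: $\mathcal{PP}I,\mathcal PI\mathcal P,I\mathcal{PP}$ | $9$ | $1/3$ | $3\sqrt3$ | $9$ |
| $k$-local, as in Theorem 3 | $\sum_j3^j\binom{N_q}j$ | $3^{-\text{weight}}$ | $\big[\sum_j9^j\binom{N_q}j\big]^{1/2}$ | $5\cdot3^kN_q$ |
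| Majorana bilinears, $N$ orbitals | $N(2N-1)$ | $1/(2N-1)$ | $(2N-1)\sqrt N$ | $M$ |

For anticommuting strings and many modes, nothing beats learning one string at a time. This includes a single qubit coupled to a large bath. Spins and fermions also separate. Two-local spin operators on $N$ qubits and quadratic operators on $N$ orbitals both number order $N^2$, but their costs grow as $N$ and $N^{3/2}$ respectively.

*Discussion—.* With many modes, a Gaussian sensor network and a classical choice of spin states are optimal among all quantum protocols, down to the leading constant. With few modes, coherent control of the spins gives a polynomial advantage. For $k$-local couplings the crossover is at $N_b\asymp N_q$.

The exact constant for $N_b\lesssim\kappa$ remains open. Our schemes also assume lossless operation, and we do not claim the robustness to preparation and measurement errors of the main algorithm in Ref. [3]. Finally, Theorem 2 uses $\mathcal O(\epsilon^{-2})$ short uncontrolled runs, whereas the DQS scheme of Ref. [3] uses $\mathcal O(\epsilon^{-1})$ longer runs with pulses.

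---

# Supplementary Material

Throughout, $|\cdot|$ is the Euclidean norm and $g$ is a standard Gaussian vector. We write $D=MN_b$ and abbreviate the pair $(a,n)$ by $i$ when convenient.

## I. The optimal design

The vectors $q$ in Eq. (3) form the convex hull of the vectors $(v_a(\phi)^2)_a$, which is compact. The objective is strictly convex, so it has a unique minimizer, with all $q_a>0$. Differentiating towards a single state shows that a feasible $q$ is the minimizer if and only if
$$\sum_a\frac{v_a(\phi)^2}{q_a^2}\le\sum_a\frac1{q_a}\quad\text{for all }\phi.\tag{S1}$$
This is the equivalence theorem of Ref. [14]. In terms of $u_a=1/(\nu q_a)$, it gives
$$\sum_au_a=\nu,\qquad\sum_au_a^2v_a(\phi)^2\le1,\qquad\sum_au_a^2q_a=1.\tag{S2}$$

The middle relation implies $\|\sum_au_ag_a\hat E_a\|\le|g|$, so $\kappa\le M$. Also $\kappa\ge\sum_au_a^2v_a(\phi)^2$ for every $\phi$. Averaging over the optimal design gives $\kappa\ge1$.

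For a third bound, put $s=\sum_au_a^2$. The matrix Gaussian series inequality [18] gives
$$\Pr\Big[\Big\|\sum_au_ag_a\hat E_a\Big\|\ge t\Big]\le2^{N_q+1}e^{-t^2/2s}.$$
Integrating this tail yields
$$\kappa\le2s\big[(N_q+1)\ln2+1\big]\le5N_q\sum_au_a^2.\tag{S3}$$

## II. Three lemmas

For $K\in\mathbb R^{M\times N_b}$ and $x\in\mathbb R^{N_b}$, define
$$f_K(x)=\Big\|\sum_a(Kx)_a\hat E_a\Big\|,\qquad L(K)=\max_{|x|=1}f_K(x),\qquad m(K)=\frac{\mathbb Ef_K(g)}{\sqrt2}.$$
Both $L$ and $m$ are norms in $K$, and $f_K$ is $L(K)$-Lipschitz.

The first lemma separates the vacuum fluctuations from the photons. It is a form of the Gaussian transport-information inequality [19].

**Lemma 1.** *For any unnormalized vector $\Phi$ of the system and ancilla in the domain of $\hat N^{1/2}$,*
$$\langle\Phi|\hat V(K)|\Phi\rangle\le m(K)\|\Phi\|^2+\sqrt2\,L(K)\,\|\Phi\|\,\|\hat N^{1/2}\Phi\|.$$

*Proof.* Divide position wavefunctions by the vacuum wavefunction. The bosonic space becomes $L^2(\gamma)$, where $\gamma$ is the law of $g/\sqrt2$. In this representation $\hat b_n=\partial_n/\sqrt2$, and $\hat N$ is the Ornstein–Uhlenbeck operator. The left side of the claim is at most $\int f_K|\Phi|^2d\gamma$, and $\int f_K\,d\gamma=m(K)$.

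By Mehler's formula, $e^{-s\hat N}f_K$ is $e^{-s}L(K)$-Lipschitz. Hence $f_1=\int_0^\infty e^{-s\hat N}(f_K-m(K))\,ds$ is $L(K)$-Lipschitz and solves $\hat Nf_1=f_K-m(K)$. For $\Phi$ with bounded photon number, integration by parts gives
$$\int\big(f_K-m(K)\big)|\Phi|^2d\gamma=\frac12\int\nabla f_1\cdot\nabla|\Phi|^2\,d\gamma\le L(K)\,\|\Phi\|\,\|\nabla\Phi\|.$$
Now use $\|\nabla\Phi\|=\sqrt2\|\hat N^{1/2}\Phi\|$. The inequality extends by density, since $\hat V(K)$ is $\hat N^{1/2}$-bounded. ∎

The second lemma uses the Knothe map [20].

**Lemma 2.** *Let $y\in\mathbb R^D$ have finite second moments and a smooth density $p$ with $\int(\partial_ip)^2/p\le I$ for every $i$. For each $\eta>0$, $y$ can be coupled to a standard Gaussian vector $\Gamma$ so that $\mathbb E[y_i\Gamma_i]\ge I^{-1/2}-\eta$ for every $i$.*

*Proof.* Replace $y$ by $y+\eta g$, with $g$ independent. This makes the density positive and changes each correlation by at most $\eta$. By Cauchy–Schwarz, neither convolution nor marginalization over other coordinates increases $\int(\partial_ip)^2/p$.

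Let $p_i$ be the conditional density of $y_i$ given $y_1,\dots,y_{i-1}$. Let $s_i$ be the increasing map that sends $p_i$ to the standard Gaussian density $\varphi$, and set $\Gamma_i=s_i(y_i)$. Then $\Gamma$ is a standard Gaussian vector and $s_i'>0$.

Conditionally on the earlier coordinates, integrate by parts once in $y_i$ and once in $\Gamma_i$. This gives
$$\mathbb E[s_i'(y_i)]=-\mathbb E[\Gamma_i\,\partial_i\ln p_i]\le\sqrt I,\qquad\mathbb E[y_i\Gamma_i]=\mathbb E[1/s_i'(y_i)].$$
The boundary terms vanish along suitable sequences, because $s_ip_i$ and $s_i^{-1}\varphi$ are integrable. Finally, $\mathbb E[s_i']\,\mathbb E[1/s_i']\ge1$ by Cauchy–Schwarz. ∎

The third lemma is an instance of the Chevet–Gordon inequality [21]. Write $u\Gamma$ for the matrix with entries $u_a\Gamma_a^n$.

**Lemma 3.** *For a standard Gaussian $M\times N_b$ matrix $\Gamma$,*
$$\mathbb E\,m(u\Gamma)\le\sqrt{\kappa N_b/2},\qquad\big(\mathbb E\,L(u\Gamma)^2\big)^{1/2}\le\sqrt{N_b}+2\sqrt\kappa.$$

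*Proof.* Given $g$, the vector $\Gamma g$ is $|g|$ times a standard Gaussian vector. This proves the first bound.

For the second, $L(u\Gamma)=\max\langle\Gamma,z\otimes x\rangle$, over unit vectors $x$ and vectors $z=(u_av_a(\phi))_a$. By Eq. (S2), $|z|\le1$. Therefore
$$|z\otimes x-z'\otimes x'|^2=|z-z'|^2+\langle z,z'\rangle|x-x'|^2\le|z-z'|^2+|x-x'|^2.$$
The Sudakov–Fernique comparison with the process $\langle g,z\rangle+\langle g',x\rangle$, for independent $g,g'$, gives $\mathbb EL(u\Gamma)\le\sqrt\kappa+\sqrt{N_b}$. This is Eq. (8). Since $L(u\Gamma)$ is 1-Lipschitz in $\Gamma$, the Gaussian Poincaré inequality bounds its variance by $1\le\kappa$. ∎

## III. Proof of Theorem 1

Purify the protocol, and let $\psi_\lambda(t)$ be its state after evolution time $t$. Since $\omega_n>0$, the quadratic forms $\hat H+c$ and $\hat N+1$ are comparable for a suitable constant $c$, uniformly in $\lambda$. Energy conservation and Eq. (2) therefore bound $\langle\hat N\rangle$ on each evolution segment, uniformly in $\lambda$. This justifies the derivatives below.

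**Step 1: the conjugate variable.** Let $\chi(\lambda)=\prod_i\cos(\pi\lambda_i/2)$ on $[-1,1]^D$, so that $\int\chi^2=1$. Define
$$\Phi_t(y)=(2\pi)^{-D/2}\int e^{\mathrm i\langle y,\lambda\rangle}\chi(\lambda)\,\psi_\lambda(t)\,d\lambda,\qquad p_t(y)=\|\Phi_t(y)\|^2.$$
By Plancherel's theorem, $p_t$ is a smooth probability density, and
$$\int y_i^2\,p_0\,dy=\frac{\pi^2}4,\qquad\int_0^T\!\!\int\|\hat N^{1/2}\Phi_t(y)\|^2\,dy\,dt\le\bar nN_bT.\tag{S4}$$

Control unitaries act pointwise in $y$, so they leave $p_t$ unchanged. During an evolution, pass to the interaction picture of the known part of $\hat H$. Multiplication by $\lambda_i$ becomes $-\mathrm i\partial_i$, so $\partial_t\Phi=-\sum_i\hat V_i\partial_i\Phi$, where $\hat V_i=\hat E_a\hat X_n$. Consequently
$$\partial_tp=-\nabla\cdot J,\qquad J_i=\langle\Phi|\hat V_i|\Phi\rangle.\tag{S5}$$

Fix $r>0$ and put $h(K)=m(K)+\frac r2L(K)^2$. Lemma 1 and the arithmetic-geometric mean inequality give, for all $K$ and $y$,
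$$\langle K,J\rangle\le h(K)\,p+\frac1r\|\hat N^{1/2}\Phi\|^2.\tag{S6}$$

**Step 2: accuracy.** Clip the estimates to $[-1,1]$ and dilate the final measurement. The estimates become commuting bounded self-adjoint operators $\tilde\lambda_i$. Since $\langle\Phi|\tilde\lambda_i|\Phi\rangle$ is real,
$$\partial_ip_T=2\,\mathrm{Re}\,\langle\Phi_T,(\partial_i-\mathrm i\tilde\lambda_i)\Phi_T\rangle.$$
The vector $(\partial_i-\mathrm i\tilde\lambda_i)\Phi_T$ is the Fourier transform of $\mathrm i(\lambda_i-\tilde\lambda_i)\chi\psi_\lambda(T)$. Cauchy–Schwarz and Plancherel give
$$\int\frac{(\partial_ip_T)^2}{p_T}\,dy\le4\int\chi^2\,\|(\lambda_i-\tilde\lambda_i)\psi_\lambda(T)\|^2\,d\lambda\le4\epsilon^2.\tag{S7}$$

**Step 3: a potential.** We use a Hopf–Lax function, as in proofs of transport inequalities [22]:
$$G_t(y)=\max_K\big\{\langle K,y\rangle-t\,h(K)-h_0(K)\big\},\qquad h_0(K)=\frac\pi4\sum_{a,n}\frac{(K_a^n)^2}{u_a}.$$
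The objective is strongly concave, so its maximizer $K^*$ is unique and continuous in $(t,y)$. Thus $G$ is $C^1$, with $\nabla G=K^*$ and $\partial_tG=-h(K^*)$. Also $G_t\ge0$, and $G_t(y)\ge c_1|y|^2-c_2$ on $[0,T]$ for some positive constants $c_1,c_2$.

Let $\zeta$ be smooth, with $0\le\zeta'\le1$, equal to the identity on $[0,R]$ and constant beyond $R+1$. Then $\zeta(G_t)$ is constant outside a compact set. Equations (S5) and (S6) give
$$\frac d{dt}\int\zeta(G_t)\,p_t\,dy=\int\zeta'(G_t)\big[\langle K^*,J\rangle-h(K^*)p\big]dy\le\frac1r\int\|\hat N^{1/2}\Phi_t\|^2dy.$$
Integrate over all segments and let $R\to\infty$. Since $G_0(y)=\pi^{-1}\sum_{a,n}u_a(y_a^n)^2$, Eqs. (S2) and (S4) yield
$$\int G_T\,p_T\,dy\le\frac\pi4N_b\nu+\frac{\bar nN_bT}r.\tag{S8}$$
In particular, $p_T$ has finite second moments.

**Step 4: comparison with a Gaussian matrix.** Apply Lemma 2 to $y\sim p_T$, with $I=4\epsilon^2$. By the definition of $G_T$,
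$$\langle u\Gamma,y\rangle\le G_T(y)+T\,h(u\Gamma)+h_0(u\Gamma).$$
Take expectations, use $\mathbb Eh_0(u\Gamma)=\frac\pi4N_b\nu$, and let $\eta\to0$. This gives
$$\frac{N_b\nu}{2\epsilon}\le\frac\pi2N_b\nu+T\Big[\frac{\bar nN_b}r+\frac r2\,\mathbb EL(u\Gamma)^2+\mathbb E\,m(u\Gamma)\Big].$$
Optimizing $r$ and applying Lemma 3, we obtain
$$\frac{N_b\nu}2\Big(\frac1\epsilon-\pi\Big)\le T\Big[\sqrt{2\bar nN_b}\,\big(\sqrt{N_b}+2\sqrt\kappa\big)+\sqrt{\kappa N_b/2}\Big].$$
This rearranges to Eq. (5). ∎

## IV. Proof of Theorem 2

**Spin states.** Approximate the optimal design by a uniform distribution on a finite list of states. Then apply every Pauli string to every state in the list.

A Pauli string multiplies $v_av_{a'}$ by a sign. For $a\ne a'$ this sign averages to zero, because $\hat E_a\hat E_{a'}$ is not proportional to the identity. So Eq. (9) holds whenever $W$ is a multiple of the length of the list. In this section, $q$ refers to the list, and $\nu_q^2=\sum_a1/q_a$ is as close to $\nu^2$ as we like.

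**Bosonic state.** Put $o_{wa}=v_{wa}/\sqrt{Wq_a}$, and let $\hat{\mathcal X}_{a,n},\hat{\mathcal P}_{a,n}$ be the quadratures of $\hat B_{a,n}$. Fix $n_0<\bar n$. Prepare squeezed vacua with
$$\langle\hat{\mathcal X}_{a,n}^2\rangle=\frac{2Wn_0}{q_a\nu_q^2},\qquad\langle\hat{\mathcal P}_{a,n}^2\rangle=\frac{q_a\nu_q^2}{8Wn_0}.\tag{S9}$$
For large $W$, each collective mode holds at most $\langle\hat{\mathcal X}_{a,n}^2\rangle/2$ photons. For each $n$, the total is therefore at most $Wn_0$. A single copy holds at most $n_0\sum_a(q_a\nu_q)^{-2}$ photons per mode, independently of $W$.

**Evolution.** Let $\hat A_{n,w}=\sum_a\lambda_a^n\hat E_a$, acting on copy $w$, so that $\|\hat A_{n,w}\|\le M$. The Heisenberg equation integrates exactly to
$$e^{\mathrm i\omega_nt}\,\hat b_{n,w}(t)=\hat b_{n,w}-\frac{\mathrm i}{\sqrt2}\int_0^te^{\mathrm i\omega_ns}\hat A_{n,w}(s)\,ds.\tag{S10}$$
Hence the average photon number per mode and copy stays below $(\sqrt{n_0}+M\tau)^2$. This is at most $\bar n$ for small $\tau$, so Eq. (2) holds.

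**Estimation error.** Let $c_a=1/(\tau\sqrt{Wq_a})$. The estimate $\tilde\lambda_a^n$ is $-c_a$ times the measured momentum. Equation (9) gives $c_a\tau\sum_wo_{wa}\langle\hat A_{n,w}\rangle=\lambda_a^n$. By Eq. (S10), the error operator is therefore
$$\begin{aligned}\tilde\lambda_a^n-\lambda_a^n={}&-c_a\hat{\mathcal P}_{a,n}+c_a\tau\sum_wo_{wa}\big(\hat A_{n,w}-\langle\hat A_{n,w}\rangle\big)\\&+c_a\sum_wo_{wa}\int_0^\tau\big[\cos(\omega_ns)\hat A_{n,w}(s)-\hat A_{n,w}\big]ds.\end{aligned}$$
The RMSE is the norm of this operator applied to the initial state $\psi$. We bound the three terms separately. Below, $C$ is independent of $T$, $W$ and $\lambda$, and $\tau\le1$.

- By Eq. (S9), the first term has norm $\nu_q/(T\sqrt{8n_0})$.
- The spins of different copies are independent, so the second has norm at most $M/\sqrt{Wq_a}$.
- The commutator $[\hat H,\hat A_{n,w}]$ is a bounded operator plus terms linear in the positions of copy $w$. These positions have bounded second moments, so the integrand applied to $\psi$ has norm at most $Cs$. Since $\sum_w|o_{wa}|\le\sqrt W$, the third term has norm at most $C\tau$.

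Altogether,
$$\mathrm{RMSE}\le\frac{\nu_q}{T\sqrt{8n_0}}+C\Big(\frac1{\sqrt W}+\frac TW\Big).\tag{S11}$$
Take $T=(1+\eta)\nu/(\epsilon\sqrt{8\bar n})$. Choose $q$ and $n_0$ so that the first term is a fixed fraction of $\epsilon$, smaller than one. Taking $W$ to be a sufficiently large constant times $\epsilon^{-2}$ makes the total at most $\epsilon$, with a fixed relative margin. Also $\tau=\mathcal O(\epsilon)$, as required. The values of $\xi$ enter only through the constant $C$.

**Frequency error.** An error $\delta=o(1)$ in $\omega_n$ rotates the measured quadrature by the angle $\delta\tau$. The leading extra term has norm
$$c_a|\delta|\tau\,\|\hat{\mathcal X}_{a,n}\psi\|=\frac{\sqrt{2n_0}}{q_a\nu_q}\,|\delta|.$$
By Eq. (S10), the remaining terms are $\mathcal O(|\delta|\tau)$. Thus $\delta=o(\epsilon)$ fits within the margin. ∎

## V. Derivation of the table and of Theorem 3(1)

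In each case we exhibit a design and verify Eq. (S1). We use the standard fact that $\sum_av_a^2\le1$ for pairwise anticommuting strings, which follows from $(\sum_av_a\hat E_a)^2=|v|^2$. The bounds on $\kappa$ come from $\kappa\le M$ and Eq. (S3).

*Commuting strings.* A joint eigenstate gives $q_a=1$, the largest possible value.

*Anticommuting strings, including one qubit.* An eigenstate of a uniformly random $\hat E_a$ gives $q_a=1/M$. Equation (S1) then reads $\sum_av_a^2\le1$.

*Dicke family.* Choose $\mathcal P\in\{X,Y,Z\}$ uniformly and prepare all three qubits in an eigenstate of $\mathcal P$. This gives $q_a=1/3$. The nine strings split into three anticommuting triples, namely $\{XXI,YIY,IZZ\}$ and its cyclic relabelings. Hence $\sum_av_a^2\le3$, which is Eq. (S1).

*Majorana bilinears.* Under the Jordan–Wigner map, the operators $\mathrm i\gamma_j\gamma_l$ with $j<l\le2N$ are distinct Pauli strings up to sign. A joint eigenstate of a uniformly random perfect matching gives $q_a=1/(2N-1)$. The bilinears containing a fixed $\gamma_j$ anticommute, and each bilinear lies in two of these $2N$ sets. Hence $\sum_av_a^2\le N$, which is Eq. (S1).

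*$k$-local strings.* Prepare each qubit in a uniformly random one of the six Pauli eigenstates. A string of weight $j$ then has $q_a=3^{-j}$. This design satisfies Eq. (9) exactly, as does any $2k$-wise independent version of it.

For optimality we recall the ternary-tree bound on the commutation index (see Ref. [17], Proposition B.1). Place qubits on the $(3^j-1)/2$ internal vertices of a ternary tree of depth $j$, and label the three outgoing edges of each vertex $X,Y,Z$. The paths from the root to the leaves give $3^j$ anticommuting strings of weight $j$. Average their inequality over qubit permutations and local relabelings of $X,Y,Z$. This gives
$$\sum_{\text{weight}(a)=j}v_a^2\le\binom{N_q}j.$$
Multiplying by $9^j$ and summing over $j$ proves Eq. (S1), with $\nu^2=\sum_j9^j\binom{N_q}j$. Finally,
$$\sum_au_a^2=\nu^{-2}\sum_j27^j\binom{N_q}j\le3^k,$$
so Eq. (S3) gives $\kappa\le5\cdot3^kN_q$. ∎

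## VI. Few modes and the proof of Theorem 3(2)

Theorem 1 and Theorem 3(1) give the lower bound in Eq. (7). Theorem 2 gives the upper bound for $N_b\ge N_q$. For $N_b<N_q$ we use Jordan's gradient algorithm [23], which is also applied to sensing in Ref. [9].

Let $F$ be the norm dual to $L$. Its unit ball is the convex hull of the matrices $v(\phi)\otimes e$ with $|e|=1$. Let $F_\infty$ be the maximum of $F$ on $[-1,1]^D$.

**Lemma 4.** *For every family and every $\epsilon>0$, $T^*(\epsilon)\le\pi F_\infty/(\epsilon\sqrt{8\bar nN_b})$.*

*Proof.* Prepare an ancilla with wavefunction proportional to $\prod_i\cos(\pi y_i/2\ell)$ on $[-\ell,\ell]^D$. Decompose each corner of this cube using the description of the unit ball of $F$, and interpolate multilinearly. This gives
$$y=\ell F_\infty\sum_j\alpha_j(y)\,v(\phi_j)\otimes e_j,$$
with a fixed finite list $(\phi_j,e_j)$ and continuous probability weights $\alpha_j(y)$.

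Let $|x_j\rangle$ be the coherent state with mean position $\ell F_\infty e_j/T$ and zero mean momentum. Controlled on $y$, prepare
$$\Omega_y=\sum_j\sqrt{\alpha_j(y)}\,|j\rangle|\phi_j\rangle|x_j\rangle.$$
This state has mean photon number $\ell^2F_\infty^2/(2T^2)$. Its energy is $\langle\lambda,y\rangle/T$ plus a known function of $y$.

Evolve for time $T/W$ and undo the preparation. Repeat this $W$ times with fresh copies. Since $\|\hat H\Omega_y\|$ is bounded,
$$\langle\Omega_y|e^{-\mathrm i\hat HT/W}|\Omega_y\rangle^W\longrightarrow e^{-\mathrm iT\langle\Omega_y|\hat H|\Omega_y\rangle}\quad\text{as }W\to\infty,$$
uniformly in $y$ and $\lambda$. Remove the known phase. The final state then converges in norm to the initial one multiplied by $e^{-\mathrm i\langle\lambda,y\rangle}$.

In this limit, measuring the momentum conjugate to $y$ estimates each coupling with RMSE $\pi/(2\ell)$. Clipping the estimates keeps the error bounded, so large finite $W$ comes arbitrarily close to this value or does better. By Eq. (S10), the photon number changes by $o(1)$ during each short run. Choose $\ell$ just above $\pi/(2\epsilon)$ and $T$ just above $\ell F_\infty/\sqrt{2\bar nN_b}$. ∎

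It remains to bound $F_\infty$ for the $k$-local family. Let $K_{(j)}$ consist of the rows of $K$ whose strings act on qubit $j$. We claim that
$$\sum_{j=1}^{N_q}|K_{(j)}|\le2k^2(3e)^k\sqrt{N_b}\,L(K).\tag{S12}$$
The argument adapts standard bounds on the influences of bounded polynomials [24,25].

Fix a basis $\sigma\in\{X,Y,Z\}^{N_q}$. For $s\in[-1,1]^{N_q}$ and $x\in\{\pm1\}^{N_b}$, let $f(s,x)$ be the expectation of $\sum_a(Kx)_a\hat E_a$ in the product state $\bigotimes_j(1+s_j\sigma_j)/2$. It is multilinear of degree at most $k$ in $s$, and $|f|\le\sqrt{N_b}\,L(K)$.

At a corner $s$, multiply by $t\in[-1,1]$ all coordinates for which $s_j\partial_jf>0$. This produces a polynomial in $t$ of degree at most $k$. By Markov's inequality for polynomials, its derivative at $t=1$ is at most $k^2\sqrt{N_b}\,L(K)$. Treating the other sign in the same way gives
$$\sum_j|\partial_jf(s,x)|\le2k^2\sqrt{N_b}\,L(K).\tag{S13}$$

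Each $\partial_jf$ has degree at most $k$ in the signs $(s,x)$. Its coefficients form $K^\sigma_{(j)}$, the rows of $K_{(j)}$ whose strings agree with $\sigma$ on their support. Any polynomial $P$ of degree at most $k$ in uniform signs satisfies $(\mathbb EP^2)^{1/2}\le e^k\,\mathbb E|P|$ (Ref. [25], Theorem 9.22). Thus, when $K_{(j)}\neq0$,
$$\mathbb E_{s,x}|\partial_jf|\ge e^{-k}|K^\sigma_{(j)}|\ge e^{-k}\,\frac{|K^\sigma_{(j)}|^2}{|K_{(j)}|}.$$
Each string agrees with a uniformly random $\sigma$ with probability at least $3^{-k}$. Averaging over $\sigma$ and using Eq. (S13) proves Eq. (S12).

Each $K_{(j)}$ has $\mathcal O_k(N_q^{k-1}N_b)$ entries, and every string acts on some qubit. For $y\in[-1,1]^D$, Cauchy–Schwarz and Eq. (S12) therefore give
$$\langle K,y\rangle\le\mathcal O_k\Big(\sqrt{N_q^{k-1}N_b}\Big)\sum_j|K_{(j)}|\le\mathcal O_k\big(N_q^{(k-1)/2}N_b\big)\,L(K).$$
Hence $F_\infty=\mathcal O_k(N_q^{(k-1)/2}N_b)$. Lemma 4 now gives
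$$T^*(\epsilon)=\mathcal O_k\Big(\frac{N_q^{(k-1)/2}\sqrt{N_b}}{\epsilon\sqrt{\bar n}}\Big),$$
which completes the proof of Theorem 3. ∎
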